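# A Short Proof of the Graph Evolution Theorem for Probabilistic Peeling Decoding of Generalized LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Liu, Olmos and Koch on probabilistic peeling decoding (P-PD) of generalized low-density parity-check (GLDPC) ensembles with bounded degrees over the binary erasure channel (BEC). The theorem says that the degree distribution of the residual graph follows a system of differential equations, from which we drop one misprinted term. The original proof goes through Wormald's theorem. Ours uses only the Azuma–Hoeffding inequality, and it needs neither a globally Lipschitz drift nor Gronwall's inequality. After a change of clock the system is triangular and its singular term pushes errors toward zero, so the coordinates can be controlled one at a time. For a graph with $E$ edges we recover the stated accuracy $\mathcal O(E^{-1/6})$ with probability $1-\mathcal O(\exp(-\sqrt E))$. The constants depend only on the maximum degrees, and the bound holds simultaneously for all iterations that the decoder performs up to the time at which the equations become singular.

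**Index Terms.** Generalized LDPC codes, peeling decoding, erasure channel, concentration.

## I. Introduction

Generalized low-density parity-check (GLDPC) codes go back to Tanner [1]. Their graphs contain, besides single parity-check (SPC) nodes, generalized constraint (GC) nodes that enforce a short block code. Over the binary erasure channel (BEC) they can be decoded by peeling, that is, by repeatedly deleting a check node that can resolve its erased neighbors. For LDPC codes, Luby *et al.* [2] used Wormald's theorem [3] to show that the degree distribution (DD) of the residual graph follows a system of differential equations. For GLDPC codes, keeping track of the erasure patterns that each GC node can resolve leads to multi-edge-type DDs [4].

Liu, Olmos and Koch [5] avoided this bookkeeping with probabilistic peeling decoding (P-PD), in which a GC node is declared decodable with a probability that depends on its degree. Their main result [5, Theorem 4] gives the differential equations of P-PD. Its proof computes the expected change of each class of edges, argues that these trend functions are Lipschitz, and invokes Wormald's theorem. The shortest route known to us combines those computations with Warnke's proof of Wormald's theorem [6], which rests on a martingale bound, Gronwall's inequality and an induction that keeps the process inside a Lipschitz domain. However, the trend functions are singular where the decodable nodes run out, and every trajectory ends at such a point. This route therefore stops short of the end of the trajectory, with constants that depend on where it stops.

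In this paper, we prove the theorem directly from three observations.

1. An iteration is a bounded number of almost independent draws of a uniform socket. One formula then gives the drift of all classes of check nodes.
2. With a suitable clock, the drift of each class depends only on that class and on the classes that precede it in a fixed order. The singular term is a restoring force, so we need its sign and never its size.
3. Each iteration deletes exactly one check node. The iteration number can thus be read from the state, which undoes the change of clock.

Wormald's theorem, Gronwall's inequality and the Lipschitz domain all disappear. They are replaced by two algebraic identities and an argument about one real function (Lemma 5). The proof also reaches the end of the trajectory, with constants that do not depend on the erasure probability.

Several ingredients are borrowed. Splitting the proof into a martingale bound and a deterministic stability estimate is the scheme of Kurtz [7], also followed in [6], [8]. Our clock adapts the substitution used to solve the peeling equations in [2], [9], and it is an analogue of the exponential clocks of Janson and Luczak [10]. Those works also count the edges at removable nodes by subtracting all other edges from the total. Drifts that correct their own errors are exploited in [11], [12], and one-sided conditions on discontinuous drifts in [13]. Our contribution is to show that the whole P-PD system, including its competing decodable classes, is triangular and self-correcting, and that this suffices to prove the theorem.

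Sections II and III describe the ensembles and the decoder. Section IV states the theorem and compares it with the formulation in [5]. Section V concludes, and the Appendix contains the complete proof.

## II. GLDPC Ensembles

A Tanner graph in the ensemble has $E$ edges, variable degrees at most $J$, and check degrees at most $K$. A fraction $\lambda_i$ of the edges meets variable nodes of degree $i$. Fractions $\rho_{pj}$ and $\rho_{cj}$ meet SPC nodes and GC nodes of degree $j$, respectively. The corresponding numbers of nodes are assumed to be integers, and $\mathtt c=E\sum_j(\rho_{pj}+\rho_{cj})/j$ is the number of check nodes.

As usual, a node of degree $j$ owns $j$ sockets, and the $E$ variable sockets are matched to the $E$ check sockets uniformly at random. Degrees count edges with multiplicity. Section IV-A comments on graphs without double edges.

## III. Probabilistic Peeling Decoding over the BEC

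The channel erases each variable node independently with probability $\epsilon$. The decoder has parameters $(d,p_d,p_{d+1})$ with $d\ge2$, and we put $p_w=1$ for $w<d$ and $p_w=0$ for $w>d+1$. A check node is *decodable* if it is an SPC node of degree one or a tagged GC node of positive degree.

**Algorithm 1 (P-PD [5]).** Delete the unerased variable nodes with their edges. Tag each GC node of residual degree $w\ge1$ with probability $p_w$. Then repeat the following steps while a decodable node exists.

1. Choose a decodable node uniformly at random.
2. Delete it, its neighbors, and all edges of those neighbors.
3. Tag with probability $p_w$ each untagged GC node whose degree has just dropped to $w\ge1$.

All tagging decisions use independent coins, and tags are never withdrawn. We write $T$ for the number of iterations performed. Note that $T\le E$.

## IV. Asymptotic Analysis

After $\ell\le T$ iterations, let $L_i^{(\ell)}$, $R_{pj}^{(\ell)}$ and $R_{cj}^{(\ell)}$ count the edges at variable nodes of degree $i$, SPC nodes of degree $j$ and GC nodes of degree $j$. For $j\in\{d,d+1\}$, split $R_{cj}^{(\ell)}=\hat R_{cj}^{(\ell)}+\bar R_{cj}^{(\ell)}$ between tagged and untagged nodes. Lower-case letters denote the deterministic counterparts of these counts, normalized by $E$ and regarded as functions of $\tau=\ell/E$. Define

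$$
e=\sum_i l_i,\qquad a=\frac1e\sum_i i\,l_i,\qquad \gamma=\frac{u}{s\,e},\tag{1}
$$

where

$$
s=r_{p1}+\sum_{j<d}\frac{r_{cj}}j+\sum_{j=d}^{d+1}\frac{\hat r_{cj}}j,\qquad
u=r_{p1}+\sum_{j<d}r_{cj}+\sum_{j=d}^{d+1}\hat r_{cj}.\tag{2}
$$

Thus $s$ measures the decodable nodes and $u$ their edges. With a dot for $\mathrm d/\mathrm d\tau$ and $\mathbb I[\cdot]$ for an indicator, the system is

$$
\dot l_i=-\gamma\,i\,l_i,\tag{3}
$$

$$
\dot r_{pj}=\gamma(a-1)\,j\,\big(r_{p(j+1)}-r_{pj}\big)-\mathbb I[j=1]\,\frac{r_{p1}}s,\tag{4}
$$

$$
\dot r_{cj}=\gamma(a-1)\,j\,\big(r_{c(j+1)}-r_{cj}\big)-\mathbb I[j<d]\,\frac{r_{cj}}s,\qquad j\notin\{d,d+1\},\tag{5}
$$

$$
\dot{\hat r}_{cj}=\gamma(a-1)\,j\,\big(p_j\bar r_{c(j+1)}+\hat r_{c(j+1)}-\hat r_{cj}\big)-\frac{\hat r_{cj}}s,\qquad j\in\{d,d+1\},\tag{6}
$$

$$
\dot{\bar r}_{cj}=\gamma(a-1)\,j\,\big((1-p_j)\bar r_{c(j+1)}-\bar r_{cj}\big),\qquad j\in\{d,d+1\}.\tag{7}
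$$

Here $r_{cj}=\hat r_{cj}+\bar r_{cj}$ for $j\in\{d,d+1\}$, while $\bar r_{c(d+2)}=r_{c(d+2)}$ and $\hat r_{c(d+2)}=0$. Terms of check degree above $K$ vanish. The initial conditions are

$$
l_i^{(0)}=\epsilon\lambda_i,\qquad r_{\bullet j}^{(0)}=\sum_{\alpha\ge j}\rho_{\bullet\alpha}\binom{\alpha-1}{j-1}\epsilon^j(1-\epsilon)^{\alpha-j},\quad \bullet\in\{p,c\},\tag{8}
$$

$$
\hat r_{cj}^{(0)}=p_jr_{cj}^{(0)},\qquad \bar r_{cj}^{(0)}=(1-p_j)r_{cj}^{(0)},\quad j\in\{d,d+1\}.\tag{9}
$$

Lemma 2 shows that the solution exists and is unique up to the first time $\tau^*$ at which $s$ vanishes, and that it is continuous on $[0,\tau^*]$. If $s^{(0)}=0$, we set $\tau^*=0$.

**Theorem 1.** *Let a graph from the ensemble of Section II be used over a BEC with erasure probability $\epsilon$ and decoded by P-PD. Let $Z^{(\ell)}$ range over the counts $L_i^{(\ell)},R_{pj}^{(\ell)},R_{cj}^{(\ell)},\hat R_{cj}^{(\ell)},\bar R_{cj}^{(\ell)}$, and let $z^{(\tau)}$ be the corresponding component of the solution of (3)–(9). There is a constant $C=C(J,K)$ such that, for $E\ge3$ and $\delta\ge E^{-1/2}$, with probability at least $1-C\exp(-\delta^2E)$,*

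$$
\big|Z^{(\ell)}/E-z^{(\ell/E)}\big|\le\delta\,(C\ln E)^{J+2K+3}\quad\text{for all }Z\text{ and all }0\le\ell\le\min(T,\tau^*E).\tag{10}
$$

*In particular, there is a constant $\xi=\xi(J,K)$ such that*

$$
P\Big(\max_Z\ \max_{0\le \ell\le\min(T,\tau^*E)}\big|Z^{(\ell)}/E-z^{(\ell/E)}\big|>\xi E^{-1/6}\Big)\le C\exp(-\sqrt E).\tag{11}
$$

*Moreover, if the DD, $\epsilon$, the decoder parameters and $\tau_0<\tau^*$ are fixed, then $P(T<\tau_0E)=\mathcal O(\exp(-\sqrt E))$.*

*Proof:* The proof occupies the Appendix. ∎

### A. Relation to the original statement

The bound (11) is the convergence asserted in [5, Theorem 4], in the sense of [5, (16)], made uniform in $\ell$. Equations (3)–(7) are [5, (22)–(26)] with terms collected. In the notation of that paper, $P_{p1}+\sum_w wP_{cw}=u/s$, and $jP_{cj}$ equals $r_{cj}/s$ for $j<d$ and $\hat r_{cj}/s$ for $j\in\{d,d+1\}$. The sums over $w$ run up to $d+1$.

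One correction is necessary. The printed equation [5, (26)] for $\bar r_{cj}$ contains a term $-w\,\mathbb I[w=j]$, which accounts for deleting the chosen node. An untagged node is never chosen, so (7) omits this term. If it were kept, then $p_d=1$ and $r_{cd}^{(0)}>0$ would make $\bar r_{cd}$ negative immediately.

The range in Theorem 1 is the whole range on which both quantities are defined: there is no iteration after $T$, and the equations are undefined at $s=0$. For $d\ge3$, the mean degree $u/s$ of a decodable node has in general no limit as the state approaches $s=0$. This is why the Lipschitz hypothesis of Wormald's theorem is available only away from that set.

Finally, for bounded degrees the probability of having no double edges stays bounded away from zero as $E\to\infty$. This is a special case of a theorem of Blanchet and Stauffer; see [14, Theorem 5.1]. Hence, for large $E$, the probability bounds persist up to a constant factor if double edges are forbidden.

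## V. Conclusions and Future Work

We have derived the asymptotic graph evolution of P-PD from one martingale inequality and a sign condition on a triangular system. The only properties of the tagging rule that matter are that losing an edge lowers the degree by one and that tags are permanent. We have not optimized the power of $\ln E$ in (10). It would be interesting to decide whether this factor can be removed, and to carry the argument over to spatially coupled ensembles.

## Appendix: The Azuma–Hoeffding Inequality and the Proof of Theorem 1

Throughout, $\|\cdot\|$ is the maximum norm. The constants $C$ and those implied by $\mathcal O(\cdot)$ depend only on $J$ and $K$, unless stated otherwise.

### A. The Azuma–Hoeffding inequality

Let $(M_k)_{0\le k\le n}$ be a martingale with $M_0=0$, $n\le E$ and increments bounded by $b$. The maximal form of the inequality [15], [16] (see [6, Lemma 7]) gives

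$$
P\Big(\max_{k\le n}|M_k|\ge\sqrt2\,b\,\delta E\Big)\le2\exp(-\delta^2E).\tag{12}
$$

In particular, this applies to centered sums of at most $E$ independent bounded random variables.

### B. Node types and the triangular form of the system

We count nodes instead of edges. The *type* $\kappa$ of a check node records whether it is SPC or GC, its degree $|\kappa|$, and whether it is decodable. A check node that loses all its edges without being chosen is kept, with a special non-decodable type $\varnothing$ of degree zero. Let $\mathcal D$ be the set of decodable types.

For $|\mu|\ge1$, let $q_{\mu\kappa}$ be the probability that a node of type $\mu$ acquires type $\kappa$ on losing one edge. Then $\sum_\kappa q_{\mu\kappa}=1$, and $q_{\mu\kappa}>0$ implies $|\kappa|=|\mu|-1$. Put $q_{\varnothing\kappa}=0$.

A *state* $x$ has a coordinate $x_i$ for each variable degree and a coordinate $x_\kappa$ for each type, so it has $m\le J+2K+3$ coordinates. Let $X_\ell$ be the vector of node counts after $\ell$ iterations, divided by $E$. Under the substitution $l_i=ix_i$, $r_\kappa=|\kappa|x_\kappa$, the quantities in (1) and (2) become

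$$
e=\sum_i ix_i,\qquad a=\frac1e\sum_i i^2x_i,\qquad s=\sum_{\kappa\in\mathcal D}x_\kappa,\qquad u=\sum_{\kappa\in\mathcal D}|\kappa|x_\kappa,\qquad\gamma=\frac u{se}.
$$

Define

$$
B_\kappa(x)=\sum_\mu|\mu|\,x_\mu\,q_{\mu\kappa}-|\kappa|\,x_\kappa,\tag{13}
$$

$$
f_i(x)=-ix_i,\qquad f_\kappa(x)=(a-1)B_\kappa(x)-\mathbb I[\kappa\in\mathcal D]\,\frac{e\,x_\kappa}{u},\tag{14}
$$

and consider

$$
\dot z=F(z),\qquad F=\gamma f.\tag{15}
$$

Multiplying each coordinate of (15) by its degree gives exactly (3)–(7). The extra coordinate $z_\varnothing$ does not affect the others.

Let $E\,z(0)$ be the vector of expected counts when every variable node and every check socket is retained independently with probability $\epsilon$, and the GC nodes are then tagged as in Algorithm 1. Since $\frac j\alpha\binom\alpha j=\binom{\alpha-1}{j-1}$, this agrees with (8) and (9).

For $\ell<T$, the state $X_\ell$ lies in

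$$
\mathcal S=\Big\{x\ge0:\ \sum_\kappa|\kappa|x_\kappa=e(x),\ s(x)>0\Big\}.
$$

On $\mathcal S$, the definitions give

$$
1\le a\le J,\qquad s\le u\le\min(Ks,e),\qquad|B_\kappa|\le e,\qquad\gamma\le K/e,\qquad\|F\|\le JK.\tag{16}
$$

Now order the coordinates as follows: the variable degrees, the non-decodable types of positive degree, the decodable types, and finally $\varnothing$. Within the two middle groups, larger degrees come first. This order has two properties.

- **(T1)** If $q_{\mu\kappa}>0$, then $\mu$ precedes $\kappa$. Indeed, degrees decrease and tags are permanent.
- **(T2)** On $\mathcal S$ we have $u=e-\sum_{\mu\notin\mathcal D}|\mu|x_\mu$. Thus $u$ is a linear function of coordinates that precede every decodable type.

**Lemma 2.** *Suppose that $s(z(0))>0$, and let $z$ be the maximal solution of (15) in the open region $\{e,s,u>0\}$, defined on $[0,\tau^*)$. Then $z$ stays in $\mathcal S$, is $JK$-Lipschitz in $\tau$, and satisfies*

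$$
\sum_\kappa z_\kappa(\tau)=\mathtt c/E-\tau.\tag{17}
$$

*Moreover, $\tau^*\le1$, and $z$ extends continuously to $\tau^*$, where $s=0$.*

*Proof:* The maximal solution exists and is unique because $F$ is smooth in the region. Each coordinate solves a scalar equation $\dot z_k=g_k-h_kz_k$ with continuous coefficients. By (T1), $g_k\ge0$ as soon as the preceding coordinates are nonnegative. Hence $z\ge0$ by induction on $k$.

From (13), $\sum_\kappa B_\kappa=0$ and $\sum_\kappa|\kappa|B_\kappa=-\sum_\kappa|\kappa|x_\kappa$. The first identity gives $\sum_\kappa F_\kappa=-1$, which proves (17) and $\tau^*\le\mathtt c/E\le1$. The second shows that $b=\sum_\kappa|\kappa|z_\kappa-e(z)$ satisfies $\dot b=-\gamma(a-1)b$. Since $b(0)=0$, the solution stays in $\mathcal S$.

By (16), $z$ is $JK$-Lipschitz and has a limit at $\tau^*$. By maximality, one of $e,s,u$ vanishes there. As $s\le u\le e$, so does $s$. ∎

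### C. Expected graph evolution under P-PD

**Lemma 3.** *With probability at least $1-C\exp(-\delta^2E)$, we have $\|X_0-z(0)\|\le C\delta$.*

*Proof:* The erasures are independent. By (12), with the stated probability, the variable coordinates are within $\mathcal O(\delta)$ of their means, and the number $n_0$ of remaining edges is $\epsilon E+\mathcal O(\delta E)$.

Given the erasures, the remaining check sockets form a uniform subset of size $n_0$. Generate this subset by giving the check sockets independent uniform labels in $[0,1]$ and keeping the $n_0$ smallest. Compare it with the set of sockets whose label is at most $\epsilon$. The two sets are nested, so by (12) they differ in $\mathcal O(\delta E)$ sockets. If each node uses the same uniform random number for its tag in both cases, only $\mathcal O(\delta E)$ nodes receive different types.

For the second set, the types of the check nodes are independent and have expected counts $Ez_\kappa(0)$. One more application of (12) completes the proof. ∎

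Let $\mathcal F_\ell$ record the erasures, tags, choices and deleted socket pairs up to the end of iteration $\ell$. Let $n_\ell=E\,e(X_\ell)$ be the number of remaining edges.

**Lemma 4.** *For $\ell<T$, we have $\|X_{\ell+1}-X_\ell\|\le JK/E$ and*

$$
\mathbb E\big[E(X_{\ell+1}-X_\ell)\,\big|\,\mathcal F_\ell\big]=F(X_\ell)+\mathcal O(1/n_\ell).\tag{18}
$$

*Proof:* An iteration affects at most $K$ variable nodes and at most $JK$ check nodes, which gives the first claim.

Given $\mathcal F_\ell$, the remaining sockets are matched uniformly, since the decoder has not looked at their partners. Carry out the next iteration by exposing the partners of the sockets of the chosen node (*left draws*), and then the partners of the other sockets of the variable nodes found (*right draws*). There are at most $JK$ draws, each uniform among the unexposed sockets on its side.

In an *ideal* iteration, each draw is instead independent and uniform among all $n_\ell$ sockets on its side, and it contributes to the increment as if it had met a new node. Couple the two iterations by using each ideal draw as the true one whenever its socket is unexposed. The increments agree unless a draw lands on a node already met in this iteration, the chosen node included. Such nodes own at most $JK^2$ sockets on either side, so this has probability $\mathcal O(1/n_\ell)$. Both increments are bounded, so it suffices to compute the ideal mean.

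Write $x=X_\ell$. The chosen node has type $\kappa\in\mathcal D$ with probability $x_\kappa/s$, so it causes $u/s$ left draws on average. A left draw deletes a variable node of degree $i$ with probability $ix_i/e$, and it causes $a-1$ right draws on average. A right draw meets type $\mu$ with probability $|\mu|x_\mu/e$, so it changes the count of type $\kappa$ by $B_\kappa/e$ on average. The ideal mean increments are therefore

$$
-\frac us\cdot\frac{ix_i}e=F_i(x),\qquad\frac us\,(a-1)\,\frac{B_\kappa}e-\mathbb I[\kappa\in\mathcal D]\,\frac{x_\kappa}s=F_\kappa(x).\qquad∎
$$

### D. Stability of the triangular system

The following deterministic lemma takes the place of Wormald's theorem. It concerns $f$ rather than $F$, and it assumes no quantitative lower bound on $s$, $u$ or $e$.

**Lemma 5.** *Let $y:[0,A]\to\mathcal S$ solve $\mathrm dy/\mathrm dt=f(y)$. Let $x$ be a step function on $[0,A]$ with $x(t)\in\mathcal S$ for $t<A$. Suppose that, for some $\eta>0$,*

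$$
\Big\|x(t)-y(0)-\int_0^tf(x(v))\,\mathrm dv\Big\|\le\eta,\qquad0\le t\le A.\tag{19}
$$

*Then $\|x(t)-y(t)\|\le\eta\,\big(C(1+A)\big)^m$ on $[0,A]$.*

*Proof:* We treat the coordinates in order. Suppose that all coordinates of $x-y$ before the $k$-th are bounded on $[0,A]$ by some $\theta\ge\eta$, and put $\Delta=x_k-y_k$. It suffices to show that $|\Delta|\le C(1+A)\theta$.

We claim that at every time $t<A$,

$$
f_k(x)-f_k(y)=-c_1\Delta-c_2\big(\Delta+\mathcal O(\theta)\big)+\mathcal O(\theta)\qquad\text{with }c_1,c_2\ge0.\tag{20}
$$

The coefficients $c_1,c_2$ may be arbitrarily large. For a variable degree $i$, (20) holds with $c_1=i$ and $c_2=0$.

For a type $\kappa$, the first term of (14) contributes

$$
\big(a(y)-1\big)\big[B_\kappa(x)-B_\kappa(y)\big]+\big[a(x)-a(y)\big]B_\kappa(x).\tag{21}
$$

By (T1), the first bracket equals $-|\kappa|\Delta+\mathcal O(\theta)$. By (16), the last product is at most

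$$
|a(x)-a(y)|\,e(x)=\Big|\sum_i i\,\big(i-a(y)\big)(x_i-y_i)\Big|=\mathcal O(\theta)
$$

in absolute value. Thus (21) equals $-c_1\Delta+\mathcal O(\theta)$ with $c_1=(a(y)-1)|\kappa|$.

If $\kappa\in\mathcal D$, we must also subtract the difference of the singular terms. With $\pi=x_\kappa/u(x)\in[0,1]$, this difference is

$$
\frac{e(x)x_\kappa}{u(x)}-\frac{e(y)y_\kappa}{u(y)}=\frac{e(y)}{u(y)}\Big[\Delta-\pi\big(u(x)-u(y)\big)\Big]+\pi\big(e(x)-e(y)\big).\tag{22}
$$

Here $e(x)-e(y)=\mathcal O(\theta)$, and $u(x)-u(y)=\mathcal O(\theta)$ by (T2). This proves (20) with $c_2=e(y)/u(y)$.

By (20), there is a constant $C_0$ such that $f_k(x)-f_k(y)\le C_0\theta$ whenever $\Delta>C_0\theta$, and $f_k(x)-f_k(y)\ge-C_0\theta$ whenever $\Delta<-C_0\theta$. Let

$$
I(t)=\int_0^t\big[f_k(x(v))-f_k(y(v))\big]\,\mathrm dv .
$$

This function is continuous, starts at zero, and satisfies $|\Delta-I|\le\theta$ by (19). So while $I$ exceeds $(C_0+1)\theta$, it grows at rate at most $C_0\theta$. Integrating from the last time it was at that level gives $I\le(C_0+1)\theta+C_0\theta A$. The lower bound is symmetric, and hence $|\Delta|\le(C_0+2)(1+A)\theta$. ∎

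### E. Proof of Theorem 1

If $\tau^*=0$, Lemma 3 already gives (10), so assume $\tau^*>0$.

*1) The martingale.* The edge counts $n_0>n_1>\dots>n_{T-1}$ are distinct integers in $[1,E]$. Therefore

$$
\sum_{k<T}\frac1{n_k}\le1+\ln E.\tag{23}
$$

Apply (12) to each coordinate of the martingale

$$
M_\ell=E\sum_{k<\min(\ell,T)}\big(X_{k+1}-X_k-\mathbb E[X_{k+1}-X_k\mid\mathcal F_k]\big),\qquad\ell\le E,
$$

whose increments are at most $2JK$. Combine the result with Lemmas 3 and 4, with (23), and with $(1+\ln E)/E=\mathcal O(\delta)$. With probability at least $1-C\exp(-\delta^2E)$, we obtain

$$
\Big\|X_\ell-z(0)-\frac1E\sum_{k<\ell}F(X_k)\Big\|\le C\delta\qquad\text{for all }\ell\le T.\tag{24}
$$

The rest of the proof is deterministic and takes place on this event.

*2) Changing the clock.* For the solution, put $\phi(\tau)=\int_0^\tau\gamma(z(\sigma))\,\mathrm d\sigma$ for $\tau<\tau^*$. This function is strictly increasing, and $y(\phi(\tau))=z(\tau)$ defines a solution of $\mathrm dy/\mathrm dt=f(y)$.

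For the decoder, put $t_\ell=E^{-1}\sum_{k<\ell}\gamma(X_k)$. Let $x(t)=X_\ell$ on $[t_\ell,t_{\ell+1})$, and let $x(t_T)=X_T$. By (16) and (23), $t_T\le K(1+\ln E)$.

The integral of $f(x(t))$ over $[t_k,t_{k+1})$ is exactly $F(X_k)/E$. Over a part of this interval it has norm at most $JK/E$. Hence (24) implies (19) on $[0,t_T]$ with $\eta=\mathcal O(\delta)$.

*3) Returning to the iteration number.* Fix $\ell\le T$ with $\ell/E<\tau^*$, and apply Lemma 5 with $A=\min\{t_\ell,\phi(\ell/E)\}$. We have $x(A)=X_{\ell'}$ and $y(A)=z(\tau')$ for some $\ell'$ and $\tau'$, and at least one of $\ell'/E$ and $\tau'$ equals $\ell/E$. The lemma gives

$$
\|X_{\ell'}-z(\tau')\|\le\theta,\qquad\text{where }\theta=\delta\,(C\ln E)^m.
$$

Each iteration deletes exactly one check node, so the type coordinates of $X_{\ell'}$ sum to $(\mathtt c-\ell')/E$. Comparison with (17) gives $|\ell'/E-\tau'|\le m\theta$. Both $X$ and $z$ move at speed at most $JK$ on the scale $\tau=\ell/E$, by Lemmas 4 and 2. Therefore

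$$
\|X_\ell-z(\ell/E)\|\le(1+JKm)\,\theta.
$$

If $\ell=\tau^*E\le T$, apply this bound to $\ell-1$ and add $2JK/E$. Multiplying the coordinates by their degrees and enlarging $C$ proves (10).

Taking $\delta=E^{-1/4}$ gives (11), because $E^{-1/12}(\ln E)^{J+2K+3}$ is bounded for $E\ge3$.

Finally, $s(X_T)=0$. If $T<\tau_0E$ and the bound in (11) holds, then $s(z(T/E))=\mathcal O(E^{-1/6})$. For large $E$ this is impossible, since $s(z(\tau))$ has a positive minimum on $[0,\tau_0]$. This proves the last assertion, with a constant that depends on that minimum. ∎
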